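# Unbiased tests of simultaneous bioequivalence: a sharp condition on the sample size of an adaptive design

Claude

*Autonomous unpublished manuscript*

## Abstract

When average bioequivalence is required for two or more endpoints, no non-trivial unbiased test exists in a fixed design. We ask whether sample size reassessment can change this, and we determine how variable the total sample size $N$ must be. If $(EN^r)^{1/r}$ may grow like $a_r$, with $a_r/r$ non-decreasing, then a non-trivial unbiased test exists if and only if $\sum_r(ra_r)^{-1/2}<\infty$. Two stages suffice, also when the covariance matrix is unknown. Capped sample sizes and exponential tails are therefore excluded, and a tail of order $\exp(-n/\log^p n)$ is enough exactly when $p>2$. For known covariance the test can respect prespecified efficacy and futility bounds, and it can be made uniformly more powerful than the intersection-union test on the stage 1 data.

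**Keywords:** Adaptive design, Bioequivalence, Multiple endpoints, Quasi-analytic functions, Sample size reassessment, Unbiased tests

## 1 Introduction

A bioequivalence trial usually has to succeed on both $\log(C_{max})$ and $\log(AUC)$. The standard analysis performs two one-sided tests (TOST) for each endpoint and combines them by the intersection-union principle [1]. Østerdal, Raymond and Pipper [2] place this problem in a two-stage adaptive design. They point out that the standard analysis may be conservative, and they use a capped second stage to reach a target power. Their design prompts a further question: can the second stage remove the conservativeness altogether? That is, can it give an *unbiased* test, whose rejection probability is at most $\alpha$ when bioequivalence fails and at least $\alpha$ whenever it holds?

For one endpoint, Brown, Hwang and Munk [3] obtained an unbiased improvement of TOST in a fixed design. For several endpoints there are tests more powerful than the intersection-union test [4], but they cannot be unbiased. The reason goes back to Lehmann [5]: power functions are analytic, and this is incompatible with unbiasedness at a corner of the hypothesis. We know of no earlier treatment of the question under adaptive sampling. We provide:

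1) A condition on the moments of the sample size under which no design, with any number of stages, has a non-trivial unbiased test.

2) Two-stage unbiased tests when the condition fails, both for a prespecified interim rule and for an unknown covariance matrix.

3) A criterion for whether a given reassessment rule supports an unbiased test.

The closest technical precedent is the theory of Bernoulli factories [6], in which a coin with success probability $f(p)$ is produced from a random number of $p$-coins. Nacu and Peres [7] showed that exponential tails correspond to analytic $f$, and Holtz, Nazarov and Peres [8] that polynomial tails correspond to Hölder classes. We borrow the idea of trading tails for smoothness. Our threshold falls between these two regimes. We also use random levels of approximation as in Rhee and Glynn [9], and Stein's two-stage device [10].

To fix notation, let $Y_1,Y_2,\ldots$ be independent $N_k(\theta,\Sigma)$ vectors of test minus reference differences, with $k\ge2$ and $\Sigma$ positive definite. We test
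$$H_0:\ \theta\notin\Theta_1,\qquad \Theta_1=(-\Delta,\Delta)^k,$$
at level $\alpha\in(0,1/2)$, and write $\Theta_0$ for the complement of $\Theta_1$. A test with power function $\pi$ is unbiased if $\pi\le\alpha$ on $\Theta_0$ and $\pi\ge\alpha$ on $\Theta_1$. It is *trivial* if $\pi\equiv\alpha$. Except in Proposition 4, $\Sigma$ is known.

In Section 2 we describe the designs considered. Section 3 gives the non-existence result and Section 4 the constructions. Section 5 applies the results to the trial setting of [2], and Section 6 contains a discussion. Proofs are given in the Appendix.

## 2 Adaptive procedures for multiple endpoints

A *design* is a stopping time $N\ge1$, finite almost surely for every $\theta$. A test is based on $Y_1,\ldots,Y_N$. Both may use auxiliary randomization. In a *two-stage* design, $N\ge n_1$ is determined by the first $n_1$ subjects and the randomization.

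Write $\|N\|_r=(E_\theta N^r)^{1/r}$. A design has *moment growth* $(a_r)$ if, for each compact set of values of $\theta$, there is a constant $C$ such that $\|N\|_r\le Ca_r$ on that set for all $r=1,2,\ldots$. Our results turn on the condition
$$\sum_{r=1}^\infty\frac1{\sqrt{r\,a_r}}<\infty.\tag{1}$$

An *interim rule* divides the stage 1 outcomes into efficacy, continuation and futility. Let $p_E(\theta)$ and $p_C(\theta)$ be the probabilities of the first two. The *standard rule* stops for efficacy if all $2k$ one-sided stage 1 p-values are at most $\alpha_1$, and for futility if one of them exceeds $\alpha_0$. With $\alpha_1=\alpha$, its efficacy region is the rejection region of the intersection-union test.

The rule in [2] differs in that it standardizes the smallest and the largest estimate by their own standard errors. We do not use it, because its pointwise asymptotic validity does not bound its size. To see this, take $k=2$ and $\theta=(-\Delta,-\Delta+m)\in\Theta_0$, with stage 1 standard errors $\sigma_2\ll m\ll\sigma_1\ll\Delta$. With probability tending to $1/2$ the second estimate is the smaller one. The two test statistics are then about $m/\sigma_2$ and $2\Delta/\sigma_1$, so bioequivalence is declared.

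## 3 Designs that cannot remove the bias

**Proposition 1.** *If a design has moment growth $(a_r)$ and (1) fails, then every unbiased test based on it is trivial. For a two-stage design the same conclusion holds if $\sum_r(r\|N\|_r)^{-1/2}=\infty$ at a single value of $\theta$.*

The proof is in Appendix A.1. The proposition covers:

- every design with a maximal sample size, where $a_r=1$;
- every design whose tails are exponential, locally uniformly in $\theta$, where $a_r=r$;
- tails as heavy as $\exp(-cn/\log^2n)$, where $a_r=r\log^2(r+1)$.

In particular, no choice of combination function or weights makes a capped adaptive TOST unbiased for two endpoints.

The condition has a familiar form. If $Z$ is standard normal and independent of $N$, then $\|\sqrt N Z\|_{2r}$ is of order $(r\|N\|_r)^{1/2}$. Divergence of the second series in Proposition 1 is thus Carleman's moment condition for $\sqrt N Z$.

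## 4 Sample size reestimation that removes the bias

Any test that respects an interim rule satisfies $p_E\le\pi\le p_E+p_C$. Unbiasedness therefore requires the non-strict version of
$$\sup_{\Theta_0}p_E<\alpha<\min_{\overline\Theta_1}\,(p_E+p_C).\tag{2}$$
The strict version turns out to be sufficient.

**Proposition 2.** *Let $a_r/r$ be non-decreasing and let (1) hold. Consider any interim rule satisfying (2), any compact $\Theta'\subset\Theta_1$ and any $\varepsilon>0$. There is a second stage for which:*

*(a) $\pi>\alpha$ on $\Theta_1$ and $\pi\le\alpha$ on $\Theta_0$;*

*(b) $\pi\ge p_E+p_C-\varepsilon$ on $\Theta'$;*

*(c) $\|N\|_r\le Ca_r$ for all $r$ and all $\theta$.*

The proof is in Appendix A.3. Together, Propositions 1 and 2 show that (1) is necessary and sufficient when $a_r/r$ is non-decreasing. For instance, $a_r=r\log^p(r+1)$ satisfies (1) exactly when $p>2$. By Markov's inequality, (c) then gives $P_\theta(N>n)\le C\exp(-cn/\log^pn)$.

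For the standard rule, (2) is easy to check. The first inequality holds whenever $\alpha_1\le\alpha$. Indeed, with $z=\Phi^{-1}(1-\alpha_1)$ and $\sigma_i^2=\Sigma_{ii}/n_1$, either $p_E\equiv0$ or
$$p_E(\theta)\le\alpha_1-\Phi(z-2\Delta/\sigma_i)\qquad\text{when }|\theta_i|\ge\Delta.$$
Moreover, $p_E+p_C$ is the normal probability of a box, and so is log-concave in $\theta$ [11]. The second inequality therefore only needs checking at the $2^k$ corners.

Taking $\alpha_1=\alpha$ and $\alpha_0=1$ gives an unbiased procedure that stops and declares bioequivalence whenever the intersection-union test does so at stage 1. Its power is strictly larger everywhere.

With a large first stage, the second stage adds little to the expected sample size except near the margins.

**Proposition 3.** *Let $(a_r)$ be as in Proposition 2, and use the standard rule with fixed $\alpha_1<\alpha<\alpha_0<1$. Suppose that at each corner the limit of $p_E+p_C$ as $n_1\to\infty$ exceeds $\alpha$. For all large $n_1$ the second stage can be chosen so that (a) and (c) hold and $E_\theta N-n_1\to0$ exponentially fast for every $\theta\notin\partial\Theta_1$.*

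The proof is in Appendix A.4.

Proposition 1 also applies when $\Sigma$ is unknown, since a test that is unbiased for all $\Sigma$ is unbiased for each. The next result, proved in Appendix A.5, shows that the threshold does not move.

**Proposition 4.** *Let $\Sigma$ be unknown and let $(a_r)$ be as in Proposition 2. Fix $\alpha<1-\beta<1$ and a compact $\Theta'\subset\Theta_1$. There is a two-stage procedure whose power function does not depend on $\Sigma$, equals $\alpha$ on $\Theta_0$, exceeds $\alpha$ on $\Theta_1$, and equals $1-\beta$ on $\Theta'$. It satisfies $\|N\|_r\le C(1+\operatorname{tr}\Sigma)a_r$ for all $r,\theta,\Sigma$.*

So far we have chosen the reassessment rule ourselves. The threshold also governs rules that are given in advance.

**Proposition 5.** *Consider any two-stage design, and let $P_0$ denote probability at $\theta=0$. Let $c,C$ denote positive constants.*

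*(i) If $P_0(N>n)\le C\exp(-cn/\log^2n)$ for all $n\ge2$, every unbiased test is trivial.*

*(ii) If $P_0(N>n)\ge c\exp(-Cn/\log^pn)$ for some $p>2$ and all $n\ge2$, there is an unbiased test with $\pi>\alpha$ on $\Theta_1$.*

The proof is in Appendix A.6. Conditional power formulas such as those in [2] ask for about $d^{-2}$ subjects when the interim estimate lies at distance $d$ from a margin. If neither a cap nor a futility bound intervenes, such a rule has a tail of order at least $n^{-1/2}$ and falls under (ii). With any cap it falls under (i). Part (ii) concerns the sampling rule only: the test it provides need not respect the interim decisions.

## 5 Numerical illustration

We take the simulation setting of [2], treating the variances as known. There are two endpoints with correlation $0.8$ and standard deviation $0.294$, with 40 subjects per arm at stage 1, $\Delta=\log1.25$ and $\alpha=0.05$.

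At the corner $(\Delta,-\Delta)$ the two relevant one-sided statistics are standard normal with correlation $-0.8$. If both exceed $z$, their sum exceeds $2z$, which has probability $1-\Phi(z\sqrt{10})$. The intersection-union test therefore rejects with probability below $10^{-7}$ at this corner. By continuity, it is severely biased at nearby bioequivalent values.

The same bound settles the futility bound $\alpha_0=0.2$. It gives $p_E+p_C<0.004$ at this corner, so no second stage can produce an unbiased test.

For $\alpha_0=0.5$, the smallest corner value of $p_E+p_C$ is $\arccos(0.8)/(2\pi)\approx0.102$, up to an error below $10^{-10}$ from the opposite margins. Hence (2) holds for every $\alpha_1\le0.05$, and Propositions 2 and 3 apply (the latter for $\alpha_1<0.05$). For a general correlation $\rho$ and $\alpha_0=0.5$, the corner condition of Proposition 3 reads $|\rho|<\cos(2\pi\alpha)\approx0.951$.

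## 6 Discussion

Sample size reassessment can remove the bias of tests for simultaneous bioequivalence, and (1) states what this requires. The sample size must be unbounded, with tails slightly heavier than exponential, but all its moments can be finite.

The same criterion holds for superiority on co-primary endpoints. The proof of Proposition 1 uses only one corner. In the other direction, the test of Proposition 4 for a cube inside the orthant is unbiased for the orthant.

The constructions are existence proofs. They are randomized, their constants are not optimized, and Proposition 3 is not uniform near the margins. Perlman and Wu [12] have argued that tests built to reduce bias can be poor tools for inference, and we make no claim that ours should replace the standard analysis. For capped trials, the practical conclusion is that some bias is unavoidable.

Two questions remain open. One is the smallest expected sample size compatible with unbiasedness and a given power. The other is whether, for unknown $\Sigma$, an unbiased procedure can contain the rejection region of the intersection-union test based on $t$-statistics.

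## Appendix

Throughout, $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$ and $|\omega|=\sum_i|\omega_i|$. The positive constants $c$ and $C$ may change from line to line.

### A.1. Proof of Proposition 1

We use the Denjoy–Carleman theorem in the following form [13, Section 1.3]. Let $g$ be smooth on a compact interval, with $|g^{(r)}|\le(CL_r)^r$ for $r\ge1$ and $\sum_r1/L_r=\infty$. If $g$ and all its derivatives vanish at one point, then $g\equiv0$.

**Step 1: derivative bounds.** We may assume $a_r\ge1$. Put $\pi_n(\theta)=P_\theta(N=n,\text{ reject})$ and fix $w\ne0$. On $n$ observations, the likelihood ratio of $\theta+sw$ to $\theta$ is $\exp(tZ-t^2/2)$, where $t=s\sqrt n\|w\|_\Sigma$ and $Z$ is standard normal. Its $r$th derivative in $t$ at zero is the Hermite polynomial $He_r(Z)$, which has second moment $r!$. The Cauchy–Schwarz and Markov inequalities give
$$|\partial_w^r\pi_n(\theta)|\le\sqrt{r!}\,\|w\|_\Sigma^r\,n^{r/2}P_\theta(N=n)^{1/2}\le\sqrt{r!}\,\|w\|_\Sigma^r\,n^{-2}(E_\theta N^{r+4})^{1/2}.$$
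So $\pi=\sum_n\pi_n$ can be differentiated termwise along lines. On compact sets,
$$|\partial_w^r\pi|\le(CL_r)^r,\qquad L_r=(ra_{r+4})^{1/2}\,a_{r+4}^{2/r}.$$

Since (1) fails, $\sum_r(ra_{r+4})^{-1/2}=\infty$. The indices with $a_{r+4}>r^2$ contribute a finite amount to this sum. For the other indices, $a_{r+4}^{2/r}\le r^{4/r}<5$. Hence $\sum_r1/L_r=\infty$.

**Step 2: the corner.** This is a version of Lehmann's argument [5]. Let $\theta^*=(-\Delta,\ldots,-\Delta)$ and let $O$ be the open positive orthant. For small $s>0$, the point $\theta^*+sw$ belongs to $\Theta_1$ if and only if $w\in O$. Continuity along the diagonal gives $\pi(\theta^*)=\alpha$.

The function $P_r(w)=\partial_w^r\pi(\theta^*)$ is a convergent sum of homogeneous polynomials of degree $r$, and so is itself such a polynomial. Suppose $r\ge1$ is the first index with $P_r\not\equiv0$. Taylor's formula and unbiasedness give $P_r\ge0$ on $O$ and $P_r\le0$ off $O$.

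- If $r$ is even, then $P_r(w)=P_r(-w)$ forces $P_r=0$ on $O$.
- If $r$ is odd, then $P_r=0$ on $\{w_1>0>w_2\}$, because neither $w$ nor $-w$ lies in $O$ there.

In both cases $P_r$ vanishes on an open set, a contradiction. Thus $\pi-\alpha$ vanishes to all orders at $\theta^*$ along every line. Step 1 and the Denjoy–Carleman theorem give $\pi\equiv\alpha$.

**Step 3: two-stage designs.** Suppose the series diverges at $\theta_0$. Since $N$ depends on only $n_1$ observations, Cauchy–Schwarz gives
$$E_\theta N^r\le(E_{\theta_0}N^{2r})^{1/2}\exp(n_1\|\theta-\theta_0\|_\Sigma^2/2).$$
The design therefore has moment growth $a_r=\|N\|_{2r}$, with the norm evaluated at $\theta_0$. The terms $(r\|N\|_r)^{-1/2}$ are non-increasing, so those with even index also have a divergent sum. Hence (1) fails. ∎

### A.2. Two lemmas

Let $u_r=(a_r/r)^{1/2}$ be non-decreasing, with $\sum_r1/(ru_r)<\infty$. Define $\ell_r=\min_{j\le r}ru_j/j$. Then $\ell_r\le u_r$, the ratio $\ell_r/r$ is non-increasing, and
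$$\ell_{r+1}=\min\{(r+1)\ell_r/r,\;u_{r+1}\}\ge\ell_r.$$
Furthermore,
$$\sum_r\frac1{r\ell_r}\le\sum_r\frac1{r^2}\sum_{j\le r}\frac1{u_j}\le\sum_j\frac2{ju_j}<\infty,$$
so $\ell_r\to\infty$. From $\ell_r\le\ell_s(1+r/s)$ and $1+x\le6e^{x/6}$ we obtain, for all $s\ge1$,
$$\sum_{r\ge1}2^{-r}\{(r+s)\ell_r^2\}^s\le(6^3s\ell_s^2)^s\sum_{r\ge1}2^{-r}e^{r/2}\le(Ca_s)^s.\tag{3}$$

Let $\mathcal D$ be the class of smooth functions on $\mathbb R^k$ whose partial derivatives of order $r\ge1$ are bounded on each compact set by $(Cr\ell_r)^r$, for some $C$. This class contains the real analytic functions. By Leibniz' rule it is closed under sums and products.

The first lemma is the classical cutoff construction [13, Section 1.3].

**Lemma 1.** *For $0<\tau<\Delta/2$ there are $\chi_1,\chi_2\in\mathcal D$ with $0\le\chi_1\le\chi_2\le1$ such that:*

- *$\chi_1>0$ exactly on $\Theta_1$, and $\chi_1=1$ on $[-\Delta+2\tau,\Delta-2\tau]^k$;*
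- *$\chi_2=1$ on $\overline\Theta_1$, and $\chi_2=0$ outside $[-\Delta-2\tau,\Delta+2\tau]^k$.*

*Proof.* Put $d_j=d/(j\ell_j)$, with $d$ chosen so that $\sum_jd_j=\tau$. Convolve the indicator of an interval with all the uniform densities on $[-d_j,d_j]$. The derivative of the $j$th density is a signed measure of total variation $1/d_j$. The $r$th derivative of the convolution is therefore bounded by $(d_1\cdots d_r)^{-1}\le(r\ell_r/d)^r$. The convolution of the uniform laws has support $[-\tau,\tau]$. Apply this to $[-\Delta+\tau,\Delta-\tau]$ and to $[-\Delta-\tau,\Delta+\tau]$, and take products over the coordinates. ∎

Now let $q\in\mathcal D$ equal a constant $q_\infty$ outside a compact set, and write
$$q(\theta)=q_\infty+\int b(\omega)e^{i\omega\cdot\theta}\,d\omega.$$
Integrating by parts in the coordinate where $|\omega_i|$ is largest gives constants $A,B$ with
$$|b(\omega)|\le A,\qquad |b(\omega)|\le A\,(Br\ell_r/|\omega|)^r\quad(r\ge1).\tag{4}$$
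Put $R_0=0$, $R_r=e^6Br\ell_r$ and $S_r=\{R_r\le|\omega|<R_{r+1}\}$.

For each $r\ge1$, let $X_r$ be an estimator such that $X_r-\theta$ has a fixed symmetric law, with characteristic function $\kappa_r$ satisfying
$$\kappa_r(\omega)\ge\exp(-r|\omega|/R_{r+1})\qquad\text{for }|\omega|\le R_{r+1}.\tag{5}$$
When $\Sigma$ is known, (5) holds for the mean of
$$m_r=\lceil\lambda R_{r+1}^2/r\rceil$$
subjects, where $\lambda=\max_i\Sigma_{ii}$, because $\omega^T\Sigma\omega\le\lambda|\omega|^2$. Note that $cr\le m_r\le Cr\ell_r^2$.

**Lemma 2.** *For $r_0\ge1$ and $r>r_0$ define the real-valued functions*
$$G(x)=q_\infty+\int_{|\omega|<R_{r_0+1}}\frac{b(\omega)e^{i\omega\cdot x}}{\kappa_{r_0}(\omega)}\,d\omega,\qquad g_r(x)=\int_{S_r}\frac{b(\omega)e^{i\omega\cdot x}}{\kappa_r(\omega)}\,d\omega.$$
*Then $G$ is bounded, $\sup|g_r|\le CAe^{-4r}$, and*
$$q(\theta)=E_\theta G(X_{r_0})+\sum_{r>r_0}E_\theta g_r(X_r).\tag{6}$$
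*Moreover, $\sup|G-q|\to0$ as $r_0\to\infty$. For the sample means above, $\sup|G-q|\le CA/r_0$. The constants $C$ do not depend on $A$.*

*Proof.* By (4), $|b|\le Ae^{-6r}$ on $S_r$. Since $\ell_r\le r\ell_1$, the volume of $S_r$ grows at most polynomially in $r$. Hence
$$\int_{S_r}|b|\,e^{r+1}\le CAe^{-4r}.\tag{7}$$
With (5), this bounds $g_r$. Equation (6) follows from Fubini's theorem and $E_\theta e^{i\omega\cdot X_r}=e^{i\omega\cdot\theta}\kappa_r(\omega)$.

Next,
$$\sup|G-q|\le\sum_{j\le r_0}\int_{S_j}|b|\,(\kappa_{r_0}^{-1}-1)+\sum_{j>r_0}\int_{S_j}|b|.$$
For $j\le r_0$, (5) and the monotonicity of $\ell$ give $\kappa_{r_0}^{-1}\le e^{j+1}$ on $S_j$. Also $\kappa_{r_0}\to1$ pointwise, since $r_0/R_{r_0+1}\to0$. By (7), the right-hand side is finite and tends to zero by dominated convergence.

For sample means, $e^x-1\le xe^x$ and $m_{r_0}\ge cr_0$ give $\kappa_{r_0}^{-1}-1\le CR_{j+1}^2e^{j+1}/r_0$ on $S_j$. Summing with (7) proves the last bound. ∎

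Suppose now that $\delta\le q\le1-\delta$ for some $\delta>0$. Lemma 2 gives the following **procedure for $q$**.

1. Draw $J>r_0$ with $P(J=r)=2^{r_0-r}$.
2. Recruit, in one stage, the subjects needed for $X_{r_0}$ and $X_J$.
3. Reject with probability
$$G(X_{r_0})+2^{J-r_0}g_J(X_J).\tag{8}$$

For large $r_0$, the quantity (8) is always within $\delta$ of $q(X_{r_0})$, so it lies in $[0,1]$. By (6), the procedure rejects with probability exactly $q(\theta)$.

### A.3. Proof of Proposition 2

The functions $p_E$ and $p_C$ are real analytic. By (2), $p_C$ is positive on $\partial\Theta_1$. The stage 1 laws are mutually absolutely continuous, so $p_C$ is positive everywhere. Hence
$$h=(\alpha-p_E)/p_C$$
is real analytic.

By (2) we can choose $0<\delta\le\varepsilon$ with $h\ge2\delta$ on $\Theta_0$ and $h\le1-2\delta$ on $\overline\Theta_1$. Both bounds hold on $\partial\Theta_1$. Take $\tau$ in Lemma 1 so small that $\chi_1=1$ on $\Theta'$ and $\delta\le h\le1-\delta$ wherever $\chi_2>\chi_1$. Define
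$$q=(1-\delta)\chi_1+h\,(\chi_2-\chi_1)+\delta(1-\chi_2).$$
Then $q\in\mathcal D$, $\delta\le q\le1-\delta$, and $q=\delta$ outside a compact set.

If the trial continues, run the procedure for $q$ on new subjects. The overall power is $\pi=p_E+p_Cq$, so that
$$\pi-\alpha=p_C\,(q-h)=p_C\,\{\chi_1(1-\delta-h)-(1-\chi_2)(h-\delta)\}.$$
On $\Theta_1$ we have $\chi_1>0$ and $\chi_2=1$, so this is positive. On $\Theta_0$ we have $\chi_1=0$, so it is non-positive. This proves (a).

On $\Theta'$ we have $q=1-\delta$, which proves (b). Finally, $N\le n_1+m_{r_0}+m_J$ with $m_r\le Cr\ell_r^2$, so (3) proves (c). ∎

### A.4. Proof of Proposition 3

We repeat the proof in A.3 in the coordinates $t=\sqrt{n_1}\,\theta$, keeping track of the constants. By assumption and log-concavity, there is $\eta>0$ such that, for all large $n_1$,
$$p_E\le\alpha-\eta\ \text{ on }\Theta_0,\qquad p_E+p_C\ge\alpha+\eta\ \text{ on }\overline\Theta_1.$$
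We may thus take $\delta=\eta/2$, and $p_C\ge2\eta$ on the boundary.

As functions of $t$, both $p_E$ and $p_C$ are probabilities of sets under $N_k(t,\Sigma)$. They extend to entire functions bounded in modulus by $\exp(\|\operatorname{Im}t\|_\Sigma^2/2)$. By Cauchy's estimates, $|p_C|\ge\eta$ on a complex ball of fixed radius around each boundary point. So $h$ is holomorphic and uniformly bounded on these balls.

It follows that $\tau$, measured on the $t$ scale, and the derivative bounds for $q$ can be chosen independently of $n_1$. The support of $q-\delta$ has volume $O(n_1^{k/2})$. Hence (4) holds with fixed $B$ and with $A\le Cn_1^{k/2}$.

By the quantitative bounds in Lemma 2, (8) lies in $[0,1]$ for $r_0=\lceil Cn_1^{k/2}\rceil$ with $C$ large enough. On the $t$ scale, $X_r$ requires $n_1m_r\le Cn_1r^3$ subjects. Therefore
$$E_\theta N-n_1\le C\,n_1^{1+3k/2}\,p_C(\theta).$$
Continuation requires the stage 1 estimate to lie within $O(n_1^{-1/2})$ of $\partial\Theta_1$. For fixed $\theta\notin\partial\Theta_1$, this has exponentially small probability. ∎

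### A.5. Proof of Proposition 4

Take $q=\alpha+(1-\beta-\alpha)\chi_1$, with $\tau$ so small that $\chi_1=1$ on $\Theta'$. This is the required power function. It remains to construct estimators satisfying (5) without knowing $\Sigma$, which we do by Stein's device [10].

Stage 1 consists of $k$ pairs of subjects. Let $s_i^2$ be the sample variance of endpoint $i$ in pair $i$. The $s_i^2$ are independent, and $s_i^2\sim\Sigma_{ii}\chi^2_{(1)}$.

Put $\varepsilon_r=r/R_{r+1}$. For endpoint $i$, use a separate group of $\max\{2,\lceil s_i^2/\varepsilon_r^2\rceil\}$ new subjects. This group size permits weights that sum to one and whose squares sum to $\varepsilon_r^2/s_i^2$. Let $X_{ri}$ be the corresponding weighted mean of endpoint $i$.

The errors are $\varepsilon_r\Sigma_{ii}^{1/2}Z_i/s_i$, where the $Z_i$ are independent standard normal and independent of stage 1. They are thus independent Cauchy variables with scale $\varepsilon_r$. Consequently $\kappa_r(\omega)=\exp(-\varepsilon_r|\omega|)$, and (5) holds.

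Run the procedure for $q$, with $J$ independent of stage 1. The estimators $X_{r_0}$ and $X_J$ are dependent through the $s_i$, but (6) involves only their marginal laws.

Finally, $\|s_i^2\|_s\le2s\Sigma_{ii}$ and $\varepsilon_r^{-1}\le C\ell_r$. The number of subjects needed for $X_r$ therefore has $s$-norm at most $C(1+\operatorname{tr}\Sigma)s\ell_r^2$. The moment bound follows from (3). ∎

### A.6. Proof of Proposition 5

**Part (i).** Under $P_0$, the variable $V=N/\log^2(N+2)$ has exponential tails, and $N\le C(1+V)\log^2(V+2)$. Splitting the expectation at $V=r^2$ gives $\|N\|_r\le Cr\log^2(r+1)$. Since $\sum_r1/\{r\log(r+1)\}=\infty$, Proposition 1 applies.

**Part (ii).** Take $a_r=r\log^{p'}(r+1)$ with $2<p'<p$. Apply Lemma 2 to $q=\chi_1$, with sample means and $r_0=1$, and write $g_1=G$. Then
$$\chi_1(\theta)=\sum_{r\ge1}E_\theta g_r(X_r),\qquad\sup|g_r|\le Ce^{-4r},\qquad X_r\sim N_k(\theta,\Sigma/m_r).$$

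Put $\gamma=8n_1$, $M_r=m_r+\gamma$ and $\rho_r=m_r/M_r$. Let $W_r$ be the mean of $Y_1,\ldots,Y_{M_r}$. It is observed on the event $F_r=\{N\ge M_r\}$. Since $cr\le M_r\le Ca_r$, the hypothesis gives $P_0(F_r)\ge ce^{-r}$.

By sufficiency, $p_r(x)=P(F_r\mid W_r=x)$ does not depend on $\theta$. We first bound it from below. Given $W_r=x$, the stage 1 mean has the density $\varphi_x$ of $N_k(x,v\Sigma)$, where
$$v=1/n_1-1/M_r\in[3/(4n_1),\,1/n_1].$$
Let $\varphi$ be the density of $N_k(0,\Sigma/n_1)$. The stage 1 residuals and the randomization are independent of both means. Hence the conditional probability of $F_r$ given the stage 1 mean is unaffected by further conditioning on $W_r$. Cauchy–Schwarz then gives
$$P_0(F_r)^2\le p_r(x)\int\frac{\varphi^2}{\varphi_x}\le C\,p_r(x)\exp(4n_1\|x\|_\Sigma^2).\tag{9}$$
The last step uses $\|y-x\|_\Sigma^2\le\frac54\|y\|_\Sigma^2+5\|x\|_\Sigma^2$ and $1/(2v)\le2n_1/3$.

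Next define
$$\tilde g_r(x)=\rho_r^{-k/2}\exp\{-\gamma\|x\|_\Sigma^2/(2\rho_r)\}\,g_r(x/\rho_r).$$
Substituting $x=\rho_ry$ and completing the square yields
$$E_\theta\tilde g_r(W_r)=\exp(-\gamma\|\theta\|_\Sigma^2/2)\,E_\theta g_r(X_r).$$
We have $1/(1+\gamma)\le\rho_r\le1$ and $\gamma/2=4n_1$, so (9) gives $|\tilde g_r|/p_r\le Ce^{-2r}$. The statistic
$$T=\sum_{r\ge1}I(F_r)\,\frac{\tilde g_r(W_r)}{p_r(W_r)}$$
is therefore bounded, and it is computable from the observed data. Conditioning each term on $W_r$ gives
$$E_\theta T=\exp(-\gamma\|\theta\|_\Sigma^2/2)\,\chi_1(\theta).$$

Choose $\varepsilon>0$ so small that $\alpha+\varepsilon T$ always lies in $[0,1]$, and reject with this probability. The resulting power equals $\alpha$ on $\Theta_0$ and exceeds $\alpha$ on $\Theta_1$. ∎
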